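# Two-Sided Coverage Under Multistep Feedback Covariate Shift for Sequential Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential design, each experiment is chosen by a model trained on the earlier ones. Conformal prediction gives confidence sets with coverage at least $1-\alpha$ in this setting, but that guarantee does not prevent the sets from being the entire real line. We prove a matching upper bound that requires no stability, symmetry, or convergence of the design algorithm. Over $T$ rounds, average coverage is at most $1-\alpha+(\kappa+o(1))/\log T$, where $\kappa$ bounds the average Kullback–Leibler divergence of the design distributions from a fixed reference. The same argument shows that errors in modeling the design algorithm do not accumulate in the average coverage. The rate $1/\log T$ is optimal even when all likelihood ratios are bounded, and the averaging is necessary: at a prescribed round, the set can equal the real line with probability arbitrarily close to one. For stable design algorithms, we give a polynomial-time set that is tight at every round and approaches the oracle set.

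## 1 Uncertainty quantification under repeated feedback

Picture a protein engineer midway through a design campaign. She has measured the fitnesses $Y_1,\dots,Y_{t-1}$ of sequences $X_1,\dots,X_{t-1}$, each proposed by a model trained on its predecessors. The model now proposes $X_t$, and she wants a set of plausible values for its fitness before paying to measure it. Conformal prediction supplies a set that contains $Y_t$ with at least the probability she requests. The whole real line would do that too. How does she know that she has been given anything better?

Fannjiang et al. [1] studied one step of such a loop, which they named *feedback covariate shift* (FCS). Their main theorem is a lower bound on coverage when the training data are i.i.d. and determine the test input distribution. They note that an upper bound needs further assumptions, and they leave iterated loops to future work. The lower bound has since been extended to any number of steps [5, 6, 7].

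The difficulty with an upper bound lies in the conformal weights. After $t$ steps, these are built from products of $t$ densities, which can vary exponentially even when each factor is benign. If the weight collapses onto the test point, the training data play no role in calibration.

### 1.1 Quantifying uncertainty with valid and tight confidence sets

Fix a miscoverage level $\alpha\in(0,1)$, and write $Z_t=(X_t,Y_t)$ and $Z_{<t}=(Z_1,\dots,Z_{t-1})$.

**Definition 1.** The *excess coverage* of a set $C\subseteq\mathbb R$ computed from $Z_{<t}$ and $X_t$ is
$$\operatorname{ex}(C)=\mathbb P(Y_t\in C)-(1-\alpha).$$
The set is *valid* if $\operatorname{ex}(C)\ge0$.

We want excess coverage that is nonnegative and small. Randomizing the conformal quantile makes it exactly zero [1], but this conceals the problem: when the test point carries all the weight, the randomized set admits each label by a coin toss. We therefore work with unrandomized quantiles.

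### 1.2 Our contributions

First, we extend the main theorem of [1] to a two-sided guarantee under arbitrary multistep feedback, including when the design algorithm is known only approximately (Theorem 1). Second, we give a polynomial-time set that is always valid and equals the set of [1] when there is one step. For stable algorithms it is tight at every round and close to the oracle set (Theorems 2 and 3). Finally, we show that the rate in Theorem 1 cannot be improved and that its averaging cannot be removed (Theorem 4).

### 1.3 Prior work

For $t$ exchangeable points with distinct scores, conformal prediction [2] has excess coverage between $0$ and $1/t$ [3]. Tibshirani et al. [4] introduced weights for covariate shift, and [1] adapted them to one-step FCS.

The closest works are those of Nair and Janson [5], Prinster et al. [6], and Barber and Tibshirani [7], which prove validity under multistep feedback using exact or Monte Carlo permutation weights. Our lower bounds for correctly specified weights are instances of their theory, and we do not claim them as new. To our knowledge, no earlier result controls the excess coverage or the largest weight under arbitrary multistep feedback. Recent work on policy learning approximates the weights [8, 9]. Guo et al. [9] bound the largest weight, but under an assumption on the range of the weights themselves. Adaptive conformal inference [10] controls long-run coverage without ensuring validity at each round.

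We borrow several ideas. Bounding excess coverage by the largest weight is standard (see, e.g., [11]). Our key lemma is an entropy counterpart of the time-reversal argument for the independence of online conformal p-values [2, 12]. Applying a random permutation in order to use a family that is not a group is due to [13, 14, 15]. For independent data, our one-step bound on the largest weight appears as a re-identification bound in [16]. Stability was used to obtain training-conditional coverage for i.i.d. data in [17]. Our worst-case algorithms are variants of Efron's biased coin design [18].

## 2 Conformal prediction under multistep feedback covariate shift

### 2.1 Multistep feedback covariate shift

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\nu$. A *design rule* $p_t$ assigns a probability density $p_t(\cdot\mid z_{<t})$ on $\mathcal X$ to every history $z_{<t}$. Following [6], data are under *multistep FCS* if
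$$X_t\mid Z_{<t}\sim p_t(\cdot\mid Z_{<t}),\qquad Y_t\mid X_t,Z_{<t}\sim P_{Y\mid X_t},\qquad t=1,2,\dots$$
The label distribution $P_{Y\mid X}$ is unknown and unrestricted. With respect to the $t$-fold product of $\bar\nu(dx,dy)=\nu(dx)P_{Y\mid X=x}(dy)$, the first $t$ points have density
$$L_t(z)=\prod_{s=1}^t p_s(x_s\mid z_{<s}).$$

A rule is *order-invariant* if it depends on the history only as a multiset. Fix any reference density $p_X$, such as that of the initial library. A rule is *$B$-bounded* if $p_X/B\le p_t(\cdot\mid z_{<t})\le Bp_X$ for all histories.

The setting of [1] is the case in which $p_1=\dots=p_n=p_X$, and $p_{n+1}$ is order-invariant with likelihood ratio $v(x;D)=p_{n+1}(x\mid D)/p_X(x)$.

### 2.2 Conformal prediction with permutation weights

**Score function.** A score $S(z,D)\in\mathbb R$ measures how poorly a point $z$ agrees with a multiset $D$. An example is the residual $|y-\mu_D(x)|$ of a model trained on $D$. For $u=(u_1,\dots,u_t)$, put $s_i(u)=S(u_i,u_{-i})$, where $u_{-i}$ is the multiset of the other entries. We say that *scores are distinct* if, at each round $t$ considered, the $t$ values $s_i(Z_1,\dots,Z_t)$ are almost surely distinct.

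**Weights.** Let $\Sigma$ be a nonempty family of permutations of $\{1,\dots,t\}$, and write $u_\sigma=(u_{\sigma(1)},\dots,u_{\sigma(t)})$. Define
$$w_i(u)=\frac{\sum_{\sigma\in\Sigma:\,\sigma(t)=i}L_t(u_\sigma)}{\sum_{\sigma\in\Sigma}L_t(u_\sigma)},\tag{1}$$
using uniform weights if the denominator vanishes. Draw $\pi$ uniformly from $\Sigma$, independently of the data, and let $U^y=(Z_1,\dots,Z_{t-1},(X_t,y))_{\pi^{-1}}$. The confidence set is
$$C_t^\Sigma=\Big\{y: S((X_t,y),Z_{<t})\le \operatorname{Quantile}_{1-\alpha}\Big(\sum_{i=1}^t w_i(U^y)\,\delta_{s_i(U^y)}\Big)\Big\},\tag{2}$$
where the quantile is the smallest value at which the distribution function reaches $1-\alpha$.

When $\Sigma$ contains all permutations, $\pi$ only relabels the points. The result is the *full conformal set* of [6], which we denote by $C_t$. In the one-step case its weights are proportional to $v(x_i;u_{-i})$, so $C_{n+1}$ is the set of [1].

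### 2.3 Two-sided coverage under multistep FCS

We measure the total amount of shift by
$$K_T=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(p_t(\cdot\mid Z_{<t})\,\|\,p_X\big).$$
With $H_T=\sum_{t\le T}1/t$, define
$$\varepsilon_T=\inf_{a>0}\frac{K_T+(e^a-1)H_T}{aT}.$$

The true rules may be unavailable. Given order-invariant *working rules* $q_t$, let $\widehat C_t$ be the full conformal set computed from them, and let
$$\widehat K_T=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(p_t(\cdot\mid Z_{<t})\,\|\,q_t(\cdot\mid Z_{<t})\big).$$
The following is our main result (see Appendix A1.1 for the proof).

**Theorem 1.** *Suppose data are under multistep FCS, with any design rules, label distribution, and score function.*

*(a) For every $t$, $\operatorname{ex}(C_t)\ge0$.*

*(b) If scores are distinct, then for every $T$,*
$$1-\alpha\ \le\ \frac1T\sum_{t=1}^T\mathbb P(Y_t\in C_t)\ \le\ 1-\alpha+\varepsilon_T .$$

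*(c) For any order-invariant working rules,*
$$-\sqrt{\frac{\widehat K_T}{2T}}\ \le\ \frac1T\sum_{t=1}^T\operatorname{ex}(\widehat C_t)\ \le\ \varepsilon_T+\sqrt{\frac{\widehat K_T}{2T}},$$
*where only the upper bound requires distinct scores.*

Part (a) is known and contains the main theorem of [1]. Parts (b) and (c) are the new conclusions.

**Size of the bound.** For i.i.d. data from $p_X$, we have $\varepsilon_T=H_T/T$, the average of the classical bounds $1/t$. If $K_T\le\kappa T$, then choosing $a=\log T-3\log\log T$ gives
$$\varepsilon_T\le\frac{\kappa+o(1)}{\log T}.$$
This holds with $\kappa=\log B$ whenever $p_t\le Bp_X$, however erratically the rules respond to the data.

More generally, $a=\frac12\log T$ shows that $\varepsilon_T\to0$ whenever $K_T=o(T\log T)$. This condition is sharp. If round $t$ always selects the $t$-th of $T$ inputs and $p_X$ is uniform, then $K_T=T\log T$ and every $C_t$ equals $\mathbb R$.

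**Individual rounds.** Each excess is nonnegative, so all but a $\sqrt{\varepsilon_T}$ fraction of rounds have coverage in $[1-\alpha,\,1-\alpha+\sqrt{\varepsilon_T}]$. The proof also shows that the expected largest weight, averaged over rounds, is at most $\varepsilon_T$.

**Errors do not accumulate.** Comparing the true and working laws of the whole trajectory, as in [7, Remark 1], and applying Pinsker's inequality bounds the loss of coverage at round $T$ by $(\widehat K_T/2)^{1/2}$. That bound is eventually vacuous for any fixed error per round. For average coverage, part (c) improves it by a factor of $\sqrt T$.

### 2.4 Efficient computation of confidence sets

The full set involves $t!$ orderings. We describe two cheaper choices of $\Sigma$.

**Blocks.** Split the rounds into blocks of length $k$, and permute only the points of the current block. Conditionally on the earlier blocks, each block is itself under multistep FCS. Applying Theorem 1 to each block with a common $a$ gives validity at every round and, for distinct scores, total excess at most
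$$\big(K_T+(e^a-1)\lceil T/k\rceil H_k\big)/a .$$
For order-invariant rules, a recursion over subsets of the block evaluates (1) with $2^k$ model fits. Take $k=\lfloor\log_2T\rfloor$ and $a=\frac12\log k$. If $K_T=O(T)$, then $T$ fits per candidate label give average excess $O(1/\log\log T)$.

**Swaps.** Stable rules allow much more. Let $I=\{t-k+1,\dots,t\}$, where $k\le t$, and let $\tau_i$ exchange positions $i$ and $t$. The *swap set* $C_t^{\rm swap}$ is (2) with $\Sigma=\{\tau_i:i\in I\}$. It exchanges the candidate point with a random point of the window, and then considers each of the $k$ ways this might have been done. It needs at most $k^2$ evaluations of design rules and $k$ scores per candidate label.

Call a rule *$\beta$-stable* if $p_s(\cdot\mid h)\le e^\beta p_s(\cdot\mid h')$ whenever the histories $h$ and $h'$ differ in one entry.

**Theorem 2.** *The swap set is valid for all design rules. If scores are distinct, the following also hold.*

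*(a) In the one-step setting, with $k=t=n+1$, the swap set equals the set of [1]. If $v\le B$, its excess coverage is at most $B/(n+1)$.*

*(b) If the rules $p_s$, $s\in I$, are $B$-bounded and $\beta$-stable, with $k\ge3$ and $\beta^2k\log k\le2$, then*
$$1-\alpha\ \le\ \mathbb P(Y_t\in C_t^{\rm swap})\ \le\ 1-\alpha+8B^3/k .$$

Sensitivity as large as $\beta=(t\log t)^{-1/2}$ thus permits $k=\lceil t/2\rceil$, which gives the exchangeable rate $O(1/t)$ at each round.

Tight coverage alone does not control the size of a set, so we also compare with an oracle. Call the score *$\zeta$-stable* if replacing one point of a multiset $D$ of size $t-1$ changes $S(z,D)$ by at most $\zeta$. Let $F$ be the conditional distribution function of $S(Z_t,Z_{<t})$ given $Z_{<t}$, and let $F^{-1}(c)=\inf\{s:F(s)\ge c\}$. An oracle that knew $P_{Y\mid X}$ would report $O(F^{-1}(1-\alpha))$, where
$$O(s)=\{y:S((X_t,y),Z_{<t})\le s\}.$$

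**Theorem 3.** *Suppose the rules $p_s$, $s\in I$, are $B$-bounded and $\beta$-stable, and the score is $\zeta$-stable. There is a function $\Delta\ge0$ of $(Z_{<t},\pi)$ such that, almost surely,*
$$O\big(F^{-1}(1-\alpha-\Delta)-2k\zeta\big)\ \subseteq\ C_t^{\rm swap}\ \subseteq\ O\big(F^{-1}(1-\alpha+\Delta)+2k\zeta\big),$$
*and $\mathbb E\Delta\le c_B(k^{-1/2}+k\beta)$, where $c_B$ depends only on $B$.*

If $F$ is $\ell$-Lipschitz, the first inclusion gives coverage at least $1-\alpha-\Delta-2\ell k\zeta$ conditionally on the training data and $\pi$.

**Ridge regression.** Consider iterating a design rule of the kind used in [1], $p_t(x\mid D)\propto p_X(x)e^{\lambda\mu_D(x)}$. Let $\mu_D$ be linear in features of norm at most one. Fit it to labels clipped to $[-1,1]$, by minimizing the *mean* squared error plus $\gamma$ times the squared norm of the coefficients.

The minimizer has norm at most $\gamma^{-1/2}$, so the rules are $e^{2\lambda/\sqrt\gamma}$-bounded. The objective is $2\gamma$-strongly convex, and replacing one of $n$ points changes its gradient on that ball by at most $4(1+\gamma^{-1/2})/n$. Predictions therefore move by at most $2(1+\gamma^{-1/2})/(\gamma n)$, as in [19].

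Hence $\beta$ and, for the residual score, $\zeta$ are of order $1/t$ on the last half of the rounds, in any dimension. Taking $k=\lceil t/2\rceil$ gives excess coverage of order $1/t$. Taking $k=\lceil t^{2/3}\rceil$ makes both errors in Theorem 3 of order $t^{-1/3}$.

## 3 Worst-case examples with sequence design

With one step of feedback, a bounded likelihood ratio gives excess coverage $B/(n+1)$ without any stability. One might expect the same of many steps. The next result shows that both weaker features of Theorem 1(b), the logarithmic rate and the averaging, are unavoidable. It holds for every choice of the families $\Sigma$, including the full set.

**Theorem 4.** *Fix $\alpha,\eta\in(0,1)$.*

*(a) There are constants $B$ and $c>0$, depending only on $\alpha$, such that for every $T$ some $B$-bounded rules satisfy*
$$\frac1T\sum_{t=1}^T\operatorname{ex}(C_t^\Sigma)\ \ge\ \frac{c}{2+\log T}.$$

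*(b) There is a constant $B$, depending only on $\alpha$ and $\eta$, such that for every $t$ some $B$-bounded rules satisfy*
$$\mathbb P(C_t^\Sigma=\mathbb R)\ \ge\ 1-\eta .$$

*In both parts, the input space is finite and depends on the horizon, and the rules are order-invariant and ignore the labels. The conclusions hold for every score function and label distribution.*

For $B\ge B(\alpha)$, the worst-case average excess of the full set over $B$-bounded rules with distinct scores is therefore of exact order $1/\log T$.

Both examples use rules that keep a checksum of the collected sequences close to zero. Older sequences have been compensated for by their successors, whereas the newest has not, so it can be recognized in the unordered data. In part (a), a fraction of order $1/\log T$ of the sequences leaves a recognizable trace. In part (b), checksums at logarithmically many time scales are all prepared for the same round. Appendix A2 gives the constructions.

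## 4 Discussion

Repeated feedback can make a valid conformal set useless at a chosen round. It cannot make the weights collapse at a constant fraction of rounds unless the divergence per round is of order $\log T$. Stability restores the exchangeable rate, at polynomial cost.

Theorem 1 controls coverage and weights, and our guarantee on set size requires stability. Theorem 4 concerns sets of the form (2), and does not rule out better behavior from other procedures. We do not know whether the rate $1/\log T$ can be attained in polynomial time for arbitrary rules.

## A1 Proofs

### A1.1 Proof of Theorem 1

Let $U=U^{Y_t}$ and $J=\pi(t)$, so that $U_J=Z_t$. Write $w^*=\max_i w_i(U)$. The first lemma collects standard facts and holds for any $\Sigma$.

**Lemma 1.** *Almost surely, $\mathbb P(J=i\mid U)=w_i(U)$. Moreover:*

*(i) $\mathbb P(Y_t\notin C_t^\Sigma\mid U)\le\min\{\alpha,\ (1-w^*)/(1-\alpha)\}$.*

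*(ii) If scores are distinct, then $\mathbb P(Y_t\in C_t^\Sigma\mid U)\le1-\alpha+w^*$.*

*(iii) If the rules ignore labels, then $\mathbb P(C_t^\Sigma\ne\mathbb R)\le\mathbb E(1-w^*)/(1-\alpha)$.*

*Proof.* The measure $\bar\nu^t$ is permutation-invariant and $U_\pi=(Z_1,\dots,Z_t)$. So $(U,\pi)$ has density $L_t(u_\sigma)/|\Sigma|$ at $(u,\sigma)$, which gives the law of $J$ given $U$.

Let $Q$ be the quantile in (2) at $y=Y_t$. It is a function of $U$, and $Y_t$ is covered exactly when $s_J(U)\le Q$. Scores at most $Q$ have total weight at least $1-\alpha$, and scores below $Q$ have total weight less than $1-\alpha$. This gives (ii) and the first bound in (i).

If $w_J>\alpha$, the scores below $s_J$ have total weight less than $1-\alpha$, so $Y_t$ is covered. If the rules also ignore labels, the weights do not depend on $y$, so every $y$ is covered. It remains to observe that
$$\mathbb P(w_J\le\alpha\mid U)=\sum_iw_i\mathbf 1\{w_i\le\alpha\}\le\frac{1-w^*}{1-\alpha}.$$
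Indeed, the sum is at most $1-w^*$ when $w^*>\alpha$, and otherwise the right side is at least one. ∎

Now let $\Sigma$ contain all permutations. Let $w^{(t)}$ and $\widehat w^{(t)}$ be the true and working weight vectors at round $t$, evaluated at $U$. The key step is that each unit of divergence introduced by the design can be spent on distorting the weights only once.

**Lemma 2.** *For arbitrary true rules and order-invariant working rules,*
$$\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(w^{(t)}\,\|\,\widehat w^{(t)}\big)\le\widehat K_T .$$

*Proof.* Assume $\widehat K_T<\infty$, and let $\kappa_t$ be its $t$-th summand. Hats refer to the process generated by the working rules and the same $P_{Y\mid X}$. Let $D_t$ be the divergence of the true law from the working law of the uniformly shuffled first $t$ points, with $D_0=0$.

Let $\widetilde Z$ be a uniform shuffle of $Z_{<t}$. The density $g_t$ of $(\widetilde Z,Z_t)$ is the average of $L_t(z_\sigma)$ over permutations with $\sigma(t)=t$. We expand $\mathrm{KL}(g_t\|\widehat g_t)$ in two ways.

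First, $(U,J)$ has density $g_t(u_{\tau_j})/t$ at $(u,j)$, and likewise with hats. The divergence between these two laws thus equals $\mathrm{KL}(g_t\|\widehat g_t)$. The chain rule and Lemma 1 give
$$\mathrm{KL}(g_t\|\widehat g_t)=D_t+\mathbb E\,\mathrm{KL}\big(w^{(t)}\|\widehat w^{(t)}\big).\tag{3}$$

Second, condition on $\widetilde Z$. The true conditional density of $Z_t$ with respect to $\bar\nu$ is $\mathbb E[p_t(x\mid Z_{<t})\mid\widetilde Z]$. By order invariance, the working conditional density is $q_t(x\mid\widetilde Z)=q_t(x\mid Z_{<t})$. The chain rule and convexity of the divergence give
$$\mathrm{KL}(g_t\|\widehat g_t)\le D_{t-1}+\kappa_t.\tag{4}$$

By induction, (3) and (4) show that every $D_t$ is finite, and hence that
$$\mathbb E\,\mathrm{KL}\big(w^{(t)}\|\widehat w^{(t)}\big)\le\kappa_t+D_{t-1}-D_t .$$
Summing over $t$ and using $D_T\ge0$ completes the proof. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 1(i).

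For (b), take $q_t=p_X$, so that the working weights are uniform. The variational inequality for the divergence states that $\sum_iw_if_i\le\mathrm{KL}(w\|\widehat w)+\log\sum_i\widehat w_ie^{f_i}$. Apply it with $f=a$ at one index of largest weight and $f=0$ elsewhere:
$$a\max_iw_i^{(t)}\le\mathrm{KL}\big(w^{(t)}\|\widehat w^{(t)}\big)+\frac{e^a-1}{t}.$$
Take expectations, sum over $t$, apply Lemma 2, and optimize over $a$. This gives
$$\frac1T\sum_{t=1}^T\mathbb E\max_iw_i^{(t)}\le\varepsilon_T,\tag{5}$$
and Lemma 1(ii) gives (b).

For (c), let $d_t$ be the total variation distance between $w^{(t)}$ and $\widehat w^{(t)}$, and let $\widehat Q$ be the working quantile. Given $U$, the coverage of $\widehat C_t$ is the $w^{(t)}$-weight of $\{i:s_i\le\widehat Q\}$, which is at least $1-\alpha-d_t$. The $w^{(t)}$-weight of $\{i:s_i<\widehat Q\}$ is at most $1-\alpha+d_t$. For distinct scores, the coverage is therefore at most $1-\alpha+d_t+\max_iw_i^{(t)}$.

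Pinsker's inequality, Jensen's inequality, and Lemma 2 give $T^{-1}\sum_t\mathbb Ed_t\le(\widehat K_T/2T)^{1/2}$. Together with (5), this proves (c). ∎

### A1.2 Proof of Theorem 2

Validity follows from Lemma 1(i). Since $U$ has density $k^{-1}\sum_{i\in I}L_t(u_{\tau_i})$, the normalization in (1) cancels, and
$$\operatorname{ex}(C_t^{\rm swap})\le\mathbb Ew^*=\frac1k\int\max_{i\in I}L_t(u_{\tau_i})\,d\bar\nu^t(u).\tag{6}$$

In the one-step setting, $L_t(u_{\tau_i})=v(x_i;u_{-i})\prod_jp_X(x_j)$. Each point thus receives the weight prescribed in [1], whatever $\pi$ is. If $v\le B$, the integral in (6) is at most $B$. This proves (a).

For (b), we may restrict to $u$ with $p_X(x_s)>0$ for all $s\in I$, since the integrand vanishes elsewhere. Let $u^{(i)}_{<s}$ be $u_{<s}$ with $u_i$ replaced by $u_t$, and set
$$M_i=\prod_{i<s<t}\frac{p_s(x_s\mid u^{(i)}_{<s})}{p_s(x_s\mid u_{<s})},$$
with empty products equal to one. For $i\in I$ with $i<t$,
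$$L_t(u_{\tau_i})=L_{t-1}(u_{<t})\,\frac{p_t(x_i\mid u^{(i)}_{<t})}{p_i(x_i\mid u_{<i})}\,p_i(x_t\mid u_{<i})\,M_i\ \le\ B^3L_{t-1}(u_{<t})\,p_X(x_t)\,M_i .$$
The final bound also holds for $i=t$. So the integral in (6) is at most $B^3\,\mathbb E'\max_iM_i$. Under $\mathbb E'$, the history $u_{<t}$ follows the true process and $u_t$ is drawn independently with input density $p_X$.

Given $u_t$, the quantity $\log M_i$ is a sum of at most $k$ adapted terms in $[-\beta,\beta]$. The conditional mean of each term is minus a divergence, and so is nonpositive. Hoeffding's lemma gives $\mathbb E'M_i^r\le e^{r^2k\beta^2/2}$ for $r>0$. With $r=\log k\ge1$,
$$\mathbb E'\max_iM_i\le\Big(\sum_{i\in I}\mathbb E'M_i^r\Big)^{1/r}\le e^{1+\beta^2k\log k/2}\le e^2<8.\qquad∎$$

### A1.3 Proof of Theorem 3

The inclusions are trivial with $\Delta=1$. We use this value if $k<4$, if $k\beta>1$, or on the event $J=t$, which has probability $1/k$. Otherwise, condition on $J$ and $Z_1,\dots,Z_{t-k}$. The constant $c_B$ may change from line to line.

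**Freezing the window.** Extend $(Z_1,\dots,Z_{t-k})$ to a history $h$ of length $t-1$ by repeating an arbitrary fixed point. Put $p_s^\circ=p_s(\cdot\mid h_{<s})$ for $s\in I$, and $S^\circ=S(\cdot,h)$. Every history that occurs in the window differs from the corresponding part of $h$ in fewer than $k$ entries. Its design density is thus within a factor $e^{k\beta}$ of $p_s^\circ$, and hence within $k\beta$ in total variation. Likewise, every score of positive weight is within $k\zeta$ of its value under $S^\circ$.

Let $I'=I\setminus\{J,t\}$. For $i\in I'$, define
$$a_i=\frac{p_i^\circ(X_J)}{p_t^\circ(X_J)}\cdot\frac{p_t^\circ(X_i)}{p_i^\circ(X_i)}\in[B^{-4},B^4].$$
We have $U_t^y=Z_J$, and $U_i^y=Z_i$ for $i\in I'$. By the factorization in A1.2, the ratio $L_t(U^y_{\tau_i})/L_t(U^y)$ is within a factor $e^{5k\beta}$ of $a_i$ for $i\in I'$. It is at most $eB^4$ for $i\in\{J,t\}$.

Since $\sum_{I'}a_i\ge k/(2B^4)$, the weight vector $w(U^y)$ is within $c_B(k\beta+1/k)$ in total variation of the normalized $a_i$. This holds simultaneously for all test inputs and all $y$.

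**Concentration.** Let $F^\circ$ be the distribution function of $S^\circ(X,Y)$ when $X\sim p_t^\circ$. Define
$$N(s)=\sum_{i\in I'}a_i\big(\mathbf 1\{S^\circ(Z_i)\le s\}-F^\circ(s)\big).$$
Successive maximal couplings give independent points $Z_i'$, $i\in I\setminus\{t\}$, with input densities $p_i^\circ$ and $\mathbb P(Z_i\ne Z_i')\le k\beta$. Define $a_i'$ and $N'$ from these points. The $i$-th terms of $N$ and $N'$ agree unless the coupling fails at $i$ or $J$, so
$$\mathbb E\sup_s|N(s)-N'(s)|\le4B^4k^2\beta .$$

Given $Z_J'$, the terms of $N'$ are independent. They have mean zero, because $a_i'$ is a constant multiple of $p_t^\circ(X_i')/p_i^\circ(X_i')$. Symmetrization with independent signs $\xi_i$ gives
$$\mathbb E\sup_s|N'(s)|\le2\,\mathbb E\sup_s\Big|\sum_i\xi_ia_i'\mathbf 1\{S^\circ(Z_i')\le s\}\Big|+2\,\mathbb E\Big|\sum_i\xi_ia_i'\Big|\le6B^4\sqrt k .$$
The last step sorts the scores and applies Doob's $L^2$ inequality.

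**Conclusion.** Set $\Delta=c_B(k\beta+1/k)+\sup_s|N(s)|/\sum_{I'}a_i$, which has the required expectation. Let $\widehat F$ be the weighted distribution function in (2). Replace its weights by the normalized $a_i$ and its scores by $S^\circ$, then pass to $F^\circ$, and finally to $F$. This yields
$$F(s-2k\zeta)-\Delta\le\widehat F(s)\le F(s+2k\zeta)+\Delta\qquad\text{for all }s\text{ and }y.$$
Taking $(1-\alpha)$-quantiles gives both inclusions. ∎

## A2 Details of the worst-case examples

Each construction marks some inputs as *suspects*, by a criterion that depends only on the input and the multiset $\{X_1,\dots,X_t\}$. The position $\phi$ of the first suspect in $U$, when there is one, is a function of $U$. By Lemma 1, for every $\Sigma$,
$$1-w^*\le\mathbb P(\phi\ne J\mid U)\quad\text{whenever a suspect exists.}\tag{7}$$

### A2.1 Proof of Theorem 4(a)

**Design rules.** Fix an integer $\theta\ge240/(\alpha(1-\alpha))$, and set
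$$r=\lceil\log T\rceil+1,\qquad d=\theta^2r,\qquad\delta=1/(\theta^2d).$$
There are two disjoint kinds of input. A *substitution* is a site $j\in\{1,\dots,d\}$, encoded by the $j$-th unit vector of $\{0,1\}^d$. A *recombinant* is any vector in $\{0,1\}^d$, encoded by itself. Under $p_X$, an input is a uniform recombinant with probability $\delta$ and a uniform substitution otherwise.

Fix $V_0\in\{0,1\}^d$ with $r$ ones. Let $V_t=V_0\oplus X_1\oplus\dots\oplus X_t$, with addition modulo two, and let $W_t=|V_t|$ be its number of ones.

Round $t$ draws a uniform recombinant with probability $\delta$ and a substitution otherwise. The substitution is uniform if $W_{t-1}\le r$. If $W_{t-1}>r$, sites where $V_{t-1}$ equals one have relative weight $\theta^4$, and the others have weight one. These rules are order-invariant and $\theta^4$-bounded. Given that a substitution is drawn:

- if $W\le r$, then $W$ decreases with probability at most $\theta^{-2}$;
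- if $W>r$, then $W$ increases with probability at most $\theta^{-2}$, and each site has probability at most $1/W$.

A suspect at round $t$ is a recombinant $X_i$, $i\le t$, with $|V_t\oplus X_i|\le r$. Let $a_t$ be the probability that $X_t$ is a suspect at round $t$, and let $b_t$ be the expected number of other suspects.

**The newest input is often a suspect.** The expected increment of $(W-r)_+$ is at most $1+\delta d\le3/2$ when $W\le r$. When $W>r$, it is at most $-(1-\delta)(1-2\theta^{-2})+\delta d\le-3/4$. This nonnegative process starts at zero, so $\sum_{t\le T}\mathbb P(W_{t-1}\le r)\ge T/3$. Since $a_t=\delta\,\mathbb P(W_{t-1}\le r)$,
$$\sum_{t\le T}a_t\ge\delta T/3 .\tag{8}$$

**Older inputs are rarely suspects.** Let $\psi(g)=\theta^{r-g}$ and $\omega=9/\theta\le1/2$. A recombinant makes $V$ uniform, independently of the past. For uniform $V$,
$$\mathbb E\psi(|V|)=\theta^r\Big(\frac{1+1/\theta}{2}\Big)^{d}\le\theta^{-r}.$$
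A substitution multiplies $\psi(W)$ by at most $2/\theta$ in expectation if $W\le r$, and leaves $\psi(W)\le1$ otherwise. Hence $\mathbb E\psi(W_{t+1})\le\omega\,\mathbb E\psi(W_t)+1$, and so $\mathbb E\psi(W_t)\le2$ for all $t$.

Condition on $X_i=x$, where $x$ is a recombinant with $|x|\ge d/3$. This event is independent of the earlier rounds. Put $G_s=|V_s\oplus x|$ for $s\ge i$. Then $G_i=W_{i-1}$, so $\mathbb E\psi(G_i)\le2$.

If $G_s\le2r$, then $W_s\ge d/3-2r\ge d/4>r$. A substitution then lowers $G$ with probability at most $2r\cdot4/d=8\theta^{-2}$, so it multiplies $\psi(G)$ by at most $\omega$ in expectation. If $G_s>2r$, a substitution leaves $\psi(G)\le\theta^{-r}$. Including the case of a recombinant,
$$\mathbb E\psi(G_{s+1})\le\omega\,\mathbb E\psi(G_s)+\theta^{-r}.$$
Markov's inequality now gives $\mathbb P(G_{i+j}\le r)\le2\omega^j+2\theta^{-r}$.

By Hoeffding's inequality, a uniform recombinant has $|x|<d/3$ with probability at most $e^{-d/18}\le\theta^{-r}$. So $X_i$ is a suspect at round $i+j$ with probability at most $\delta(2\omega^j+3\theta^{-r})$. Since $\theta^{-r}\le1/(\theta T)$, summing over $i$ and $j\ge1$ gives
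$$\sum_{t\le T}b_t\le\delta T(4\omega+3/\theta)=39\,\delta T/\theta .\tag{9}$$

**Excess coverage.** Apply the first bound in Lemma 1(i) when there is no suspect, and the second bound together with (7) otherwise. A wrong guess $\phi$ requires an older suspect, so
$$\mathbb P(Y_t\notin C_t^\Sigma)\le\alpha(1-a_t)+\frac{b_t}{1-\alpha}.$$
By (8), (9), and the choice of $\theta$,
$$\frac1T\sum_{t\le T}\operatorname{ex}(C_t^\Sigma)\ge\delta\Big(\frac\alpha3-\frac{39}{\theta(1-\alpha)}\Big)\ge\frac{\alpha\delta}{6}\ge\frac{\alpha}{6\theta^4(2+\log T)}.\qquad∎$$

### A2.2 Proof of Theorem 4(b)

**Design rules.** Let $R$ be a multiple of four with $R\ge\max\{10^4,\ 4/(\eta(1-\alpha))\}$. The *levels* are the integers $b\ge1$ with $R^{b+1}<t$; there may be none. An input is a sequence with one binary site, called the *flag*, and four sites for each level $b$. Each site of level $b$ has an alphabet of size $d_b=R^{b+1}/4$. Let $p_X$ be uniform.

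At each site other than the flag, every letter has an initial color, black or white. A letter changes color each time it appears at that site in an input. The *lag* of round $s$ is $t-s$, and level $b$ is *active* at lags in $(R^b,R^{b+1}]$. In each round, the sites are drawn independently given the history:

- the flag equals one with probability $R^{-3}$ before round $t$, and with probability $1-R^{-3}$ at round $t$;
- at an active site, black letters have relative weight $R$ and white letters have weight one;
- every other site is uniform.

At most four sites are active at once, so the rules are $R^7$-bounded. They are also order-invariant. For now, let the initial colors be independent fair coins. The processes at different sites are then independent.

**Few letters end up black.** Consider a site of level $b$. Write $d=d_b$, and let $W$ count its black letters. While the site is active and $W\ge9d/R$, a black letter is drawn with probability at least $0.9$. Each active step $W\to W'$ therefore satisfies
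$$\mathbb E[2^{W'}\mid W]\le0.65\cdot2^W+2\cdot2^{9d/R}.$$
There are $R^{b+1}-R^b\ge2d$ active steps. After them,
$$\mathbb E2^W\le0.65^{2d}\,2^d+6\cdot2^{9d/R}\le8\cdot2^{9d/R},$$
so $\mathbb EW\le9d/R+3$ by Jensen's inequality. The remaining rounds add at most $R^b+1=4d/R+1$ black letters. Since $d\ge R$, the expected fraction of black letters is at most $\rho=17/R$, both just before and just after round $t$.

**Suspects.** An input is a suspect if its flag is one and, for every level $b$, at least $2b$ of its letters at the $4b$ sites of levels $1,\dots,b$ are black after round $t$. Among $4b$ independent events, each of probability at most $\rho$, at least $2b$ occur with probability at most
$$2^{4b}\rho^{2b}\le(2R)^{-b}.\tag{10}$$

Apart from the flag, the letters of $X_t$ are uniform, and each ends up white only if it was black before. By (10), $X_t$ fails to be a suspect with probability at most $R^{-3}+\sum_{b\ge1}(2R)^{-b}\le2/R$.

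Now take an input with lag in $(R^{b+1},R^{b+2}]$, where $b\ge1$. Then $b$ is a level, and the input was drawn before any of the levels $1,\dots,b$ became active. At a site of one of these levels, the coloring at the start of activity is uniform and independent of all earlier letters, because the initial colors are fair coins. The later evolution depends only on that coloring and on fresh randomness.

The input's letter at that site is therefore uniform and independent of the final coloring, so it ends up black with probability at most $\rho$. By (10), the input is a suspect with probability at most $R^{-3}(2R)^{-b}$. Using only the flag for lags from $1$ to $R^2$, the expected number of older suspects is at most
$$R^{-3}\Big(R^2+\sum_{b\ge1}R^{b+2}(2R)^{-b}\Big)=2/R .$$

Hence $X_t$ is the only suspect with probability at least $1-4/R$. This probability is an average over initial colorings, so some fixed coloring achieves the same bound, and we use it to define the rules. By (7), $\mathbb E(1-w^*)\le4/R$. Lemma 1(iii) then gives
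$$\mathbb P(C_t^\Sigma\ne\mathbb R)\le\frac{4}{R(1-\alpha)}\le\eta.\qquad∎$$
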